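\documentclass[a4paper,12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\Ev}{\mathbb{E}}
\newcommand{\Pv}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Extremal selection protocols in the Barab\'asi priority model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Komj\'athy, Simon and V\'ag\'o replaced the selection rule of Barab\'asi's priority model by a general monotone protocol. We ask which protocol is the burstiest. We consider stationary lists of $L$ tasks, and protocols which do not see the ages of the tasks and select each task with probability at least $(1-p)/L>0$. For all $L$ and $p$, Barab\'asi's rule maximizes the waiting time in convex order among the monotone protocols. For $L=2$ monotonicity is not needed. For $L\ge3$ and $p$ close to $1$ it is needed, because some non-monotone protocols defer a new task less often. As $p\to1$, they can gain at most a factor $\frac{L-1}{L-2}\ln(L-1)$ in the probability of deferral. For $L=3$ this factor is attained by executing the odd one out in the binary expansions of the priorities. For large $L$ it is attained up to a factor $1+o(1)$ by protocols built from Reed--Solomon codes.
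\end{abstract}

\maketitle

\section{Introduction}

People deal with most of their tasks at once and leave a few waiting for a very long time. Barab\'asi \cite{Bar} explained this burstiness by a list of fixed length, from which the task of highest priority is executed with probability $p$, and a random task otherwise. V\'azquez \cite{Vaz} computed the stationary waiting time distribution for two tasks. Gabrielli and Caldarelli \cite{GC} described the transient, and Anteneodo \cite{Ant} treated longer lists. Komj\'athy, Simon and V\'ag\'o \cite{KSV} introduced a whole class of monotone protocols for two tasks, and studied selection proportional to the priorities as an example.

These works analyze one protocol at a time. Once there is a class of protocols, one can ask which of its members is the burstiest, and whether the monotonicity assumed in \cite{KSV} matters for the answer. For classical queues such questions go back to Kingman \cite{Kin} and Vasicek \cite{Vas}: serving in order of arrival minimizes the variability of the waiting time, and serving in reverse order maximizes it. Both disciplines use the ages of the tasks. Barab\'asi's rule sees only the priorities, and we know of no extremal result for rules of this kind.

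\textbf{The model} is the following. Fix $L\ge2$ and $0\le p<1$, and put
\[
n:=L-1,\qquad \eps:=\frac{1-p}{L}.
\]
Between two steps the list holds $n$ \emph{old} tasks. A step has two parts:
\begin{itemize}
\item a \emph{new} task joins the list;
\item one of the $L$ tasks is executed and leaves.
\end{itemize}
The priorities are i.i.d.\ with a continuous distribution function $R$. Replacing $x$ by $R(x)$, we may assume that they are uniform on $[0,1]$. For a tuple $T$, we write $T_i$ for $T$ with its $i$-th entry deleted. The words increasing and decreasing are meant in the weak sense.

\begin{defi}\label{def}
A \emph{protocol} with parameter $p$ is a measurable function $v(x;S)$ of $x\in[0,1]$ and $S\in[0,1]^n$, symmetric in the entries of $S$, such that
\[
v\ge\eps\qquad\text{and}\qquad \sum_{i=1}^Lv(x_i;T_i)=1\quad\text{for all }T=(x_1,\dots,x_L).
\]
From the list $T$, task $i$ is executed with probability $v_i:=v(x_i;T_i)$. The protocol is \emph{monotone} if $v$ is increasing in $x$ and decreasing in each entry of $S$.
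\end{defi}

For $L=2$, the monotone protocols are those of \cite[Assumption 4.1]{KSV} with $c_1=(1+p)/2$ which also satisfy $v(x;y)+v(y;x)=1$. This identity says that the protocol is not told which task is new. It holds in both examples of \cite{KSV}. Without it our question would be trivial, since one would execute the new task whenever allowed.

The \emph{Barab\'asi protocol} is $v_B(x;S)=\eps+p\ind_{\{x>\max S\}}$, with ties split evenly. It is monotone, and so is proportional selection. The next protocol is not.

\begin{example}[Odd one out]\label{odd}
Let $L=3$. Find the first binary digit at which the three priorities do not all agree. With probability $p$, execute the task whose digit differs from the other two. With probability $1-p$, execute a uniformly chosen task.
\end{example}

This is a dyadic relative of the process of Grinfeld, Volkov and Wade \cite{GVW}, in which the point farthest from the barycentre is replaced.

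The waiting time $\tau\ge1$ is the number of steps in which a task takes part, when it arrives at a stationary list. The \emph{deferral probability} is
\[
\delta:=\Pv(\tau>1).
\]
The subscript $B$ refers to the Barab\'asi protocol with the same $L$ and $p$. As in \cite{Vaz,KSV}, we always have $\Ev\tau=L$. So protocols differ only in how unevenly they distribute the waiting, and the natural comparison is the convex order. Our results fall into two parts.

\subsection{Monotone protocols}
In Section \ref{sec:mon} we prove that every monotone protocol satisfies
\begin{equation}\label{cx}
\Ev f(\tau)\le\Ev f(\tau_B)\qquad\text{for all convex }f,
\end{equation}
for all $L\ge2$ and $p<1$. In this class, therefore, Barab\'asi's rule has at once the largest variance, the largest higher moments and the largest probability of immediate execution. For $L=2$ we prove \eqref{cx} for every protocol.

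\subsection{Protocols without monotonicity}
In Section \ref{sec:non} we show that \eqref{cx} fails for some protocols whenever $L\ge3$ and $p$ is close to $1$, and we measure the failure. Since $\Ev(\tau-2)^+=L-1-\delta$, inequality \eqref{cx} implies $\delta\ge\delta_B$. Let $\delta_*$ be the infimum of $\delta$ over all protocols with parameter $p$. For every fixed $L\ge3$ we prove
\begin{equation}\label{main}
g_L\le\liminf_{p\to1}\frac{\delta_B}{\delta_*}\le\limsup_{p\to1}\frac{\delta_B}{\delta_*}\le\kappa_L,
\end{equation}
where
\begin{equation}\label{const}
g_L:=\sup_{\rho>1}\frac{L\rho\ln\rho}{(\rho-1)(\rho+L-1)},\qquad
\kappa_L:=\frac{L-1}{L-2}\ln(L-1).
\end{equation}
Here $g_L>1$, and both constants are $(1+o(1))\ln L$ as $L\to\infty$. For $L=3$ the upper bound is the truth: $\delta_B/\delta_*\to2\ln2$, and Example \ref{odd} is asymptotically optimal. We do not determine the exact constant for any fixed $L\ge4$.

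The upper bound combines an entropy balance with an explicit positive definite function. The use of such a function as a certificate follows Delsarte \cite{Del} and Cohn and Elkies \cite{CE}. The positivity comes from pairs of sets which share all but one element, as in de Caen's bound for Tur\'an systems \cite{dC}. The construction for general $L$ uses the codes of Reed and Solomon \cite{RS}.

\section{Probabilistic interpretation of the waiting time}

\subsection{The stationary list}
We write the old priorities in random order, so that their density is symmetric. If this density is $m$, then the full list, again in random order, has density $\frac1L\sum_jm(T_j)$. After the execution the old list has density
\begin{equation}\label{Phi}
\Phi m(S)=\int_0^1v(z;S)\sum_{j=1}^Lm\bigl((S,z)_j\bigr)\,dz.
\end{equation}

\begin{lemma}\label{stat}
For every protocol the following hold.
\begin{enumerate}
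\item The old list has a unique stationary law, and converges to it in total variation. This law has a density $m$ which lies between two positive constants.
\item If the protocol is monotone, then $m$ can be chosen decreasing in each variable.
\item For $k\ge0$, the expected number of old tasks of a stationary list which survive the next $k$ steps is $\Ev(\tau-k-1)^+$. In particular, $\Ev\tau=L$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) We use the renewal argument of \cite{KSV}. Since $v\ge\eps$, a step can be realized so that with probability $\eps$, independently of the priorities, the oldest task is executed. After $n$ such steps in a row, the old list is uniform on $[0,1]^n$. This is Doeblin's condition. It gives uniqueness and convergence, and shows that the stationary law is at least $\eps^n$ times Lebesgue measure.

For the upper bound, start from a uniform list. Given all priorities, a specified task survives $a$ steps with probability at most $(1-\eps)^a$. At a given time there are at most $(a+n)^n$ candidate sets of $n$ tasks whose oldest member would have survived exactly $a$ steps. The priorities of each fixed set are i.i.d.\ uniform. Hence $\Phi^t1\le\sum_{a\ge0}(a+n)^n(1-\eps)^a$ almost everywhere for all $t$, and the bound passes to the limit.

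(2) By \eqref{Phi}, each $\Phi^t1$ is decreasing. Take the lower limit along a subsequence which converges to $m$ almost everywhere.

(3) Consider the two-sided stationary process. For $j\ge1$, the task which arrived in step $1-j$ is present after step $k$ if and only if its waiting time exceeds $j+k$. Finally, $\sum_{j\ge1}\Pv(\tau>j+k)=\Ev(\tau-k-1)^+$.
\end{proof}

\subsection{The Barab\'asi case}
We need the size of $\delta_B$. For $L=2$ it is in \cite{Vaz}. For longer lists it follows from known balance equations (see \cite{Ant,Atoms}), and we include the short computation.

\begin{lemma}\label{deltaB}
For fixed $L$ and $p\to1$ we have $\delta_B=n\eps\ln(1/\eps)+O(\eps)$.
\end{lemma}

\begin{proof}
Let $N_x$ be the number of old priorities below $x$. Conditioning on the new priority gives
\[
\delta_B=n\eps+p\int_0^1\Pv(N_x<n)\,dx.
\]
The process $N_x$ is a birth and death chain. For $1\le j\le n$, it moves from $j-1$ to $j$ with probability $x(1-j\eps)$, and from $j$ to $j-1$ with probability $(1-x)j\eps$. Put $b=n\eps/(1-n\eps)$ and $\theta=b(1-x)/x$. By detailed balance, $\Pv(N_x=j-1)\le\theta\,\Pv(N_x=j)$, with equality for $j=n$. Therefore
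\[
\frac{\theta}{1+\theta}\le\Pv(N_x<n)\le\min(1,\theta).
\]
Both bounds have integral $b\ln(1/b)+O(b)$.
\end{proof}

\section{Extremality of the Barab\'asi protocol}\label{sec:mon}

\begin{thm}\label{thm:cx}
Let $L\ge2$ and $0\le p<1$, and let $v$ be a protocol with parameter $p$. If $v$ is monotone, or if $L=2$, then $\Ev f(\tau)\le\Ev f(\tau_B)$ for every convex function $f$.
\end{thm}

On the positive integers, a convex function is an affine function plus a nonnegative combination of the functions $t\mapsto(t-k-1)^+$, $k\ge1$. The two means agree, so it is enough to prove
\begin{equation}\label{stop}
\Ev(\tau-k-1)^+\le\Ev(\tau_B-k-1)^+\qquad(k\ge1).
\end{equation}

\subsection{Monotone protocols}
The idea is that under a monotone protocol, tasks of lower priority are more likely to be old. This lets us replace the $k$ steps in Lemma \ref{stat}(3) by Barab\'asi steps, one at a time, starting from the last.

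Mark one old task. Let $a(x;C)$ be the joint density of its priority $x$ and of the other old priorities $C\in[0,1]^{n-1}$, taken symmetric in $C$. After one step, the corresponding density on the event that the marked task survives is
\begin{equation}\label{Psi}
\Psi a(x;C)=\int_0^1v(z;x,C)\,w_a(x;C,z)\,dz,\qquad\text{where}\quad w_a(x;S):=\sum_{j=1}^na(x;S_j).
\end{equation}
Call a bounded function $a\ge0$, symmetric in $C$, \emph{ordered} if for all $x<y$
\[
a(x;C)\ge a(y;C)\qquad\text{and}\qquad a(x;y,D)\ge a(y;x,D)
\]
for all $C\in[0,1]^{n-1}$ and $D\in[0,1]^{n-2}$. The second condition is void if $n=1$.

\begin{lemma}\label{forward}
If $a$ is ordered, then $w_a(x;y,C)\ge w_a(y;x,C)$ for $x<y$. If in addition $v$ is monotone, then $\Psi a$ is ordered.
\end{lemma}

\begin{proof}
We have $w_a(x;y,C)=a(x;C)+\sum_{j=1}^{n-1}a(x;y,C_j)$, and exchanging $x$ and $y$ increases none of the terms. This is the first claim. Both factors of the integrand in \eqref{Psi} decrease in $x$, so $\Psi a$ does too. Finally, $v(z;x,y,D)$ is symmetric in $x$ and $y$, so the first claim gives $\Psi a(x;y,D)\ge\Psi a(y;x,D)$.
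\end{proof}

Let $s_k(x;C)$ be the probability that the marked task survives $k$ steps of the Barab\'asi protocol. From now on we ignore ties, which have probability zero.

\begin{lemma}\label{backward}
We have $s_k(x;C)=\sigma_k(x,J)$, where $J$ is the number of entries of $C$ below $x$, and $\sigma_k(x,J)$ is decreasing in $x$ for each fixed $J$.
\end{lemma}

\begin{proof}
After the arrival of a priority $z$, exactly $J'=J+\ind_{\{z<x\}}$ of the $n$ unmarked tasks lie below $x$. With probability $p$ the highest task is executed. Then the marked task leaves if $J'=n$, and otherwise the new count is $J'$. With probability $\eps$ the marked task is chosen at random. For each $i\le n$, with probability $\eps$ the $i$-th lowest unmarked task is chosen at random, and the new count is $J'-\ind_{\{i\le J'\}}$.

So the count is a killed Markov chain, and all its updates are increasing in $(x,J)$. Run two copies from the same $J$ with the same randomness. The copy with the larger $x$ always has at least as large a count, and is killed no later.
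\end{proof}

\begin{lemma}\label{exchange}
If $a$ is ordered, then $\int s_k\,\Psi a\le\int s_{k+1}\,a$ for every protocol and every $k\ge0$.
\end{lemma}

\begin{proof}
Insert \eqref{Psi} and average over the positions of the marked and the executed task:
\[
\int s_k\,\Psi a=\frac1{Ln}\int\sum_{l=1}^Lv_l\,\Gamma_l\,dT,\qquad
\Gamma_l:=\sum_{i\ne l}w_i\,s_k(x_i;T_{il}).
\]
Here $w_i=w_a(x_i;T_i)$, and $T_{il}$ is $T$ without $x_i$ and $x_l$. The integrand is symmetric, so let $x_1<\dots<x_L$. By Lemma \ref{forward}, $w_1\ge\dots\ge w_L\ge0$. The terms with $i\notin\{l,l+1\}$ are the same in $\Gamma_l$ and $\Gamma_{l+1}$. Thus Lemma \ref{backward} gives
\[
\Gamma_{l+1}-\Gamma_l=w_l\,\sigma_k(x_l,l-1)-w_{l+1}\,\sigma_k(x_{l+1},l-1)\ge0.
\]
Among probability vectors with entries at least $\eps$, the sum $\sum_lv_l\Gamma_l$ is therefore largest for $(\eps,\dots,\eps,\eps+p)$, which is the Barab\'asi protocol. For that protocol the integral equals $\int s_{k+1}a$, by the Markov property.
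\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cx} for monotone protocols]
Mark a uniformly chosen old task of the stationary list. The density $a(x;C)=m(x,C)$ is symmetric and decreasing, hence ordered. By Lemma \ref{forward}, so is every $\Psi^ja$. Since $s_0=1$, Lemma \ref{stat}(3) and $k$ applications of Lemma \ref{exchange} give
\[
\Ev(\tau-k-1)^+=n\int\Psi^ka\le n\int s_k\,a=\int V m,\qquad V(S):=\sum_{i=1}^n\sigma_k(S_{(i)},i-1).
\]
Here $S_{(1)}<\dots<S_{(n)}$ are the order statistics of $S$, and $V$ is decreasing in each of them.

Now run $v$ and $v_B$ from the same list with the same arrivals. With probability $1-p$, let both execute the task of the same uniformly chosen rank. Otherwise the Barab\'asi list loses its highest task, and the other list loses task $i$ with probability $(v_i-\eps)/p$. Each order statistic of the Barab\'asi list stays at most the corresponding one of the other list. Indeed, this relation is preserved by inserting a common value, by deleting a common rank, and by deleting the top of the lower list together with any entry of the upper one. Letting time tend to infinity, we get
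\[
\int Vm\le\int Vm_B=\Ev(\tau_B-k-1)^+.
\]
This proves \eqref{stop}.
\end{proof}

\subsection{Two tasks}
For $L=2$, rearrangement takes the place of monotonicity. Let $f^*$ be the decreasing rearrangement of a bounded function $f\ge0$ on $[0,1]$. We use three standard facts \cite{HLP}. First, $\int_0^af^*=\sup_{|A|=a}\int_Af$. Second, $\int fg\le\int f^*g^*$. Third, if $\int_0^af\le\int_0^ag$ for all $a$, then $\int f\varphi\le\int g\varphi$ for every decreasing $\varphi\ge0$.

\begin{proof}[Proof of Theorem \ref{thm:cx} for $L=2$]
As in \cite{KSV}, let $q(y)=\int_0^1v(z;y)\,dz$. By Lemma \ref{stat}(3), $\Ev(\tau-k-1)^+=\int mq^k$. Let $A\subset[0,1]$ have measure $a$. The integral of $v$ over $A\times A$ is $a^2/2$, and $v\le1-\eps$. As in Landau's inequality for tournament scores \cite{Lan}, it follows that
\[
\int_Aq\le\frac{a^2}2+(1-\eps)a(1-a)=\int_0^aq_B,\qquad q_B(y)=1-\eps-py.
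\]
Let $\mu=\int_Am$. The stationary flow out of $A$ is at least $\eps(1-a)\mu$, and the flow into $A$ is at most $(1-\eps)a(1-\mu)$. Both bounds are equalities for $v_B$ and $A=[0,a]$. Hence
\[
\int_Am\le\frac{(1-\eps)a}{\eps+pa}=\int_0^am_B,\qquad m_B(y)=\frac{\eps(1-\eps)}{(\eps+py)^2}.
\]
The three facts now give
\[
\int mq^k\le\int m^*(q^*)^k\le\int m_B(q^*)^k\le\int m_Bq_B^k.
\]
For the last step, use $q_B^k-(q^*)^k\ge k(q^*)^{k-1}(q_B-q^*)$ and take $\varphi=m_B(q^*)^{k-1}$.
\end{proof}

For instance, summing over $k\ge0$ gives $\frac12\Ev\,\tau(\tau-1)\le\int m_B/(1-q_B)=2/(1-p^2)$. So every protocol for two tasks satisfies the sharp bound $\operatorname{Var}\tau\le2(1+p^2)/(1-p^2)$.

\section{Protocols without monotonicity}\label{sec:non}

In this section $L\ge3$ is fixed, so $n\ge2$. To keep $\delta$ small, a protocol has to recognize the new task from the priorities alone. The Barab\'asi protocol recognizes the old tasks by their being low. When there are at least two of them, they can also be recognized by a relation which they satisfy together. We first bound how much this can help.

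\subsection{A lower bound for the deferral probability}

\begin{thm}\label{thm:lower}
Let $L\ge3$ and $0\le p<1$. Every protocol with parameter $p$ satisfies
\begin{equation}\label{lower}
\kappa_L\,\delta\ge-n\eps\ln\Bigl(8\delta+2\delta\ln\frac1\delta\Bigr).
\end{equation}
Consequently, for fixed $L$ and $p\to1$,
\begin{equation}\label{lower2}
\delta_*\ge\frac{n\eps}{\kappa_L}\Bigl(\ln\frac1\eps-2\ln\ln\frac1\eps-O(1)\Bigr).
\end{equation}
\end{thm}

We follow $\ln m$ along the stationary process. A random execution of an old task lowers it by at least about $2\ln(1/\delta)$ on average. The next lemma will show that the other executions of old tasks raise it by at most $2\kappa_L$ each, on average.

\begin{lemma}\label{magic}
There is an even function $\psi$, which is the Fourier transform of a finite positive measure, such that the kernel $K(s,t):=\sqrt{st}\,\psi(\ln(s/t))$ satisfies
\begin{equation}\label{pointwise}
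\sum_{i\ne j}m_i\ln\frac{m_j}{m_i}\le2\kappa_L\sum_{i\ne j}m_i-\sum_{i<i'}K(m_i,m_{i'})
\end{equation}
for all $m_1,\dots,m_L>0$ and every fixed index $j$.
\end{lemma}

\begin{proof}
Let $h=2\ln n$, and define
\[
G(d):=(2+|d|)e^{-|d|/2},\qquad
\psi(d):=\frac n{(n-1)^2}\bigl(2G(d)-G(d+h)-G(d-h)\bigr).
\]
The function $G$ is the convolution of $e^{-|d|/2}$ with itself, so $\widehat G(\xi)=(\frac14+\xi^2)^{-2}$. Hence $\widehat\psi(\xi)$ is a positive multiple of $(1-\cos h\xi)(\frac14+\xi^2)^{-2}$, which is nonnegative and integrable. In particular, $|\psi|\le\psi(0)$.

We claim that
\begin{equation}\label{majorant}
\psi(d)\le(A-d)e^{-d/2}\quad\text{for all real }d,\qquad\text{where }A:=\frac{n+1}{n-1}h-2.
\end{equation}
We have $G(t)\ge(2+t)e^{-t/2}$ for all real $t$. This is an equality for $t\ge0$, and for $t<0$ it is equivalent to $\tanh(|t|/2)\le|t|/2$. Applying it with $t=d-h$, we get for $d\ge0$
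\[
e^{d/2}\psi(d)\le\frac n{(n-1)^2}\Bigl(2(2+d)-\frac{2+d+h}n-n(2+d-h)\Bigr)=A-d.
\]
In particular $A\ge\psi(0)\ge0$. So for $d<0$ we have $\psi(d)\le A\le(A-d)e^{-d/2}$, and \eqref{majorant} is proved.

For the pairs which contain $j$, \eqref{majorant} gives
\[
K(m_j,m_i)\le m_i\Bigl(A-\ln\frac{m_j}{m_i}\Bigr).
\]
For the other pairs we use $K(m_i,m_{i'})\le\psi(0)(m_i+m_{i'})/2$. Each $i\ne j$ lies in $n-1$ of these pairs. Summing gives \eqref{pointwise}, because $\psi(0)=\frac4{n-1}-\frac{2h}{(n-1)^2}$ and so
\[
A+\frac{n-1}2\psi(0)=\frac{nh}{n-1}=2\kappa_L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
For $T\in[0,1]^L$ put $m_i=m(T_i)$. By Lemma \ref{stat}(1), the logarithms of these functions are bounded. Put the new task in a uniformly chosen position. The event that the list is $T$, task $i$ is new and task $j$ is executed has density $m_iv_j/L$, and on this event the old list changes from $T_i$ to $T_j$. The expected change of $\ln m$ is zero. Therefore
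\begin{equation}\label{balance}
\delta=\frac1L\int\sum_jv_j\sum_{i\ne j}m_i\,dT,\qquad
0=\frac1L\int\sum_jv_j\sum_{i\ne j}m_i\ln\frac{m_j}{m_i}\,dT.
\end{equation}
We estimate the relative entropy $H:=\int m_1\ln(m_1/m_2)\,dT$ from both sides.

\emph{Upper bound.} Write $v_j=\eps+(v_j-\eps)$ in the second identity of \eqref{balance}. By symmetry the first part contributes $-n\eps H$. To the second part we apply \eqref{pointwise}, noting that $v_j-\eps\ge0$ and $\sum_j(v_j-\eps)=p$. This gives
\[
n\eps H\le2\kappa_L\delta-\frac pL\binom L2\int K(m_1,m_2)\,dT.
\]
Fix $C=(x_3,\dots,x_L)$ and put $f(z)=m(z,C)$, so that $m_1=f(x_2)$ and $m_2=f(x_1)$. Write $\psi(d)=\int e^{\mathrm{i}\xi d}\,\nu(d\xi)$ with $\nu\ge0$. Then
\[
\iint K(m_1,m_2)\,dx_1\,dx_2=\int\Bigl|\int_0^1f(z)^{1/2+\mathrm{i}\xi}\,dz\Bigr|^2\nu(d\xi)\ge0.
\]
Hence
\begin{equation}\label{Hup}
n\eps H\le2\kappa_L\delta.
\end{equation}

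\emph{Lower bound.} By Jensen's inequality,
\begin{equation}\label{Hlow}
H\ge-2\ln\int\sqrt{m_1m_2}\,dT=-2\ln\int\Bigl(\int_0^1\sqrt f\Bigr)^2dC.
\end{equation}
For fixed $C$, let $\mu=\int_0^1f$, and let $N(\lambda)$ be the measure of $\{f>\lambda\}$. Then
\[
\int_0^1\sqrt f=\int_0^\infty\frac{N(\lambda)}{2\sqrt\lambda}\,d\lambda.
\]
Since $N(\lambda)\le\min(1,\mu/\lambda)$, each of the ranges $\lambda<\mu\delta$ and $\lambda>\mu/\delta$ contributes at most $\sqrt{\mu\delta}$. By the Cauchy--Schwarz inequality, the middle range contributes at most $\bigl(\frac12\ln(1/\delta)\int N^2\bigr)^{1/2}$. Moreover, $\int_0^\infty N^2=\iint\min(m_1,m_2)\,dx_1dx_2$. Thus
\[
\Bigl(\int_0^1\sqrt f\Bigr)^2\le8\mu\delta+\ln\frac1\delta\iint\min(m_1,m_2)\,dx_1\,dx_2.
\]
We have $\int\mu\,dC=1$. Also $v_1+v_2\le1$, so
\[
\int\min(m_1,m_2)\,dT\le\int\bigl(m_1(1-v_1)+m_2(1-v_2)\bigr)\,dT=2\delta.
\]
The integral in \eqref{Hlow} is therefore at most $8\delta+2\delta\ln(1/\delta)$. Together with \eqref{Hup}, this proves \eqref{lower}.

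To deduce \eqref{lower2}, note that $\kappa_L\ge1$, so we need only consider protocols with $\delta\le n\eps\ln(1/\eps)$. For these, the argument of the logarithm in \eqref{lower} is $O(\eps\ln^2(1/\eps))$, uniformly in the protocol.
\end{proof}

Theorem \ref{thm:lower} and Lemma \ref{deltaB} give the upper bound in \eqref{main}.

\subsection{Example: three tasks}
We call the uniform choice, made with probability $1-p$, a \emph{random step}, and the other choice a \emph{regular step}.

\begin{thm}\label{thm:three}
Let $L=3$. The protocol of Example \ref{odd} has
\begin{equation}\label{oddformula}
\delta=\eps\sum_{j=0}^\infty\frac{p+\eps}{p+2^j\eps}.
\end{equation}
As $p\to1$, we have $\delta\sim\delta_*\sim\eps\log_2(1/\eps)$ and $\delta_B/\delta_*\to2\ln2$.
\end{thm}

\begin{proof}
Let $\ell$ be the number of leading binary digits shared by the two old priorities. A regular step executes an old task exactly when the new priority shares these $\ell$ digits too. So
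\[
\delta=2\eps+p\,\Ev2^{-\ell}.
\]
A regular step never lowers $\ell$, and for $j>\ell$ it produces a value at least $j$ with probability $2\cdot2^{-j}$. With probability $2\eps$ an old task is executed in a random step, and then the new value is at least $j$ with probability $2^{-j}$. Balancing the flows into and out of $\{\ell\ge j\}$ for $j\ge1$, we get
\[
2(p+\eps)2^{-j}\,\Pv(\ell<j)=2\eps(1-2^{-j})\,\Pv(\ell\ge j).
\]
Hence $\Pv(\ell\ge j)=(p+\eps)/(p+2^j\eps)$, and $\Ev\ell$ is finite. The expected change of $\ell$ vanishes, that is,
\[
2p\,\Ev2^{-\ell}=2\eps(\Ev\ell-1).
\]
Therefore $\delta=\eps(1+\Ev\ell)$, which is \eqref{oddformula}. The sum is $\log_2(1/\eps)+O(1)$ as $p\to1$. Since $n/\kappa_3=1/\ln2$, this matches \eqref{lower2}. The last claim follows from Lemma \ref{deltaB}.
\end{proof}

\subsection{Example: longer lists}
For general $L$ we ask the old tasks to lie on a polynomial. The gain comes from an asymmetry. A new task can imitate the present relation in only one way, by falling on the same polynomial. It can complete a new relation in $n$ ways, one for each old task that it may replace.

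\begin{thm}\label{thm:codes}
Let $L\ge3$ and $0<g<g_L$. There are protocols with parameter $p$ for which
\[
\delta\le\frac{n\eps}g\ln\frac1\eps+O(\eps)\qquad\text{as }p\to1,
\]
where the implied constant depends only on $L$ and $g$. Moreover, $g_L>1$ and $g_L\ge\ln L-\ln\ln L-1$.
\end{thm}

\begin{proof}
By \eqref{const} we can choose $\rho>1$ such that
\begin{equation}\label{gamma}
\gamma:=\frac g{\ln\rho}<\frac{L\rho}{(\rho-1)(\rho+L-1)}.
\end{equation}

\emph{The protocol.} Let $M$ be a large integer, independent of $p$. For $k\ge1$ let $Q_k$ be the least prime which is at least $M\rho^k$, and put $t_j:=n\sum_{k\ge j}1/Q_k$. By the prime number theorem,
\begin{equation}\label{primes}
Q_k=(1+o(1))M\rho^k,\qquad t_j=(1+o(1))\frac{n\rho^{1-j}}{M(\rho-1)}
\end{equation}
as $M\to\infty$, uniformly in $k,j\ge1$. We take $M>n$ so large that $t_1\le1/2$.

From a uniform priority $x$, extract independent variables $\alpha(x),\beta_1(x),\beta_2(x),\dots$, where $\alpha(x)$ is uniform on $\{1,\dots,M\}$ and $\beta_k(x)$ is uniform on the field $\mathbb F_{Q_k}$. Call $S\in[0,1]^n$ \emph{$k$-aligned} if the values $\alpha(x)$, $x\in S$, are distinct, and the $n$ points $(\alpha(x),\beta_k(x))$ lie on the graph of a polynomial of degree at most $n-2$ over $\mathbb F_{Q_k}$. Such a polynomial is determined by $n-1$ of the points. So, given $n-1$ tasks, a further uniform task makes them $k$-aligned with probability at most $1/Q_k$.

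The \emph{level} $\ell(S)$ is the largest $k$ for which $S$ is $k$-aligned, and is $0$ if there is none. By the Borel--Cantelli lemma it is finite outside a null set, on which we set it to $0$. In a regular step, the protocol executes a task $i$ chosen uniformly among those which maximize $\ell(T_i)$.

\emph{One regular step.} Fix the old list $S$, outside the null set. Let $z$ be the new priority and put $\Lambda=\max_{i\le n}\ell(S_i,z)$. Then
\begin{equation}\label{tail}
\Pv(\Lambda\ge j)\le t_j\qquad(j\ge1).
\end{equation}
Let $u(S)$ be the probability that a regular step executes an old task. Let $\Delta(S)=\Ev(\Lambda-\ell(S))^+$ be the expected rise of the level in such a step. We claim that, for large $M$,
\begin{equation}\label{drift}
\Delta(S)\ge\gamma\,u(S)\qquad\text{whenever }k:=\ell(S)\ge1.
\end{equation}

If $\Lambda<k$, the new task is executed. If $\Lambda=k$, then $(\alpha(z),\beta_k(z))$ lies on the polynomial of $S$. This has probability $1/Q_k$, and in the resulting tie the new task is executed with probability at least $1/L$. Therefore
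\[
u(S)\le\frac n{LQ_k}+t_{k+1}=(1+o(1))\frac{n\rho^{-k}}M\Bigl(\frac1L+\frac1{\rho-1}\Bigr).
\]

With probability $1-n/M$, the value $\alpha(z)$ differs from all $\alpha(x)$, $x\in S$. Condition on such a value, and let $j>k$. For each $i$, exactly one value of $\beta_j(z)$ makes $(S_i,z)$ $j$-aligned. These $n$ values are distinct. Otherwise the polynomials interpolating $S_i$ and $S_{i'}$, for some $i\ne i'$, would agree at $n-1$ points. They would then be equal, and $S$ would be $j$-aligned, contrary to $j>k$. So some $(S_i,z)$ is $j$-aligned with probability $n/Q_j$, independently for different $j>k$. It follows that $\Pv(\Lambda\ge j)\ge(1-n/M)(1-e^{-t_j})$ for $j>k$, and
\[
\Delta(S)=\sum_{j>k}\Pv(\Lambda\ge j)\ge(1-o(1))\frac{n\rho^{-k}}M\cdot\frac\rho{(\rho-1)^2}.
\]
The error terms are uniform in $S$. By \eqref{gamma}, the two estimates give \eqref{drift} for large $M$. We now fix $M$.

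\emph{The stationary level.} By \eqref{tail}, the flow into $\{\ell\ge j\}$ is at most $t_j$. The random steps alone produce an outflow of at least $n\eps(1-t_j)\Pv(\ell\ge j)\ge\eps\,\Pv(\ell\ge j)$. So $\Pv(\ell\ge j)\le t_j/\eps$, and \eqref{primes} gives
\begin{equation}\label{meanlevel}
\Ev\ell\le\frac{\ln(1/\eps)}{\ln\rho}+O(1).
\end{equation}

Next we show that $\Pv(\ell=0)=O(\eps)$. The level can fall only when a random step executes an old task. So the flow into $\{\ell=0\}$, and hence the flow out of it, is at most $n\eps$. Start from level $0$. With a probability $c>0$ independent of $p$, the next $n$ arrivals have positive level together. Condition on such arrivals. While the level is $0$, each step is of one of two kinds:
\begin{itemize}
\item some $T_i$ has positive level, and then the level becomes positive with probability at least $p+\eps\ge1/L$;
\item all $T_i$ have level $0$, and then the oldest task is executed with probability $1/L$.
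\end{itemize}
After $n-1$ executions of the oldest task, the next step is of the first kind. So level $0$ is left within $n$ steps with probability at least $cL^{-n}$. This gives $cL^{-n}\,\Pv(\ell=0)\le n^2\eps$.

\emph{Conclusion.} The expected change of the level vanishes, and a random execution of an old task lowers the level by at most $\ell$. Hence $p\,\Ev\Delta\le n\eps\,\Ev\ell$. By \eqref{drift} and \eqref{meanlevel},
\[
\delta=n\eps+p\,\Ev u\le n\eps+\Pv(\ell=0)+\frac{n\eps}\gamma\Ev\ell\le\frac{n\eps}g\ln\frac1\eps+O(\eps).
\]

It remains to estimate $g_L$. As $\rho\downarrow1$, the function in \eqref{const} equals $1+(\frac12-\frac1L)(\rho-1)+O((\rho-1)^2)$, so $g_L>1$ for $L\ge3$. The choice $\rho=L/\ln L$ gives
\[
g_L\ge\frac{\ln L-\ln\ln L}{1+1/\ln L}\ge\ln L-\ln\ln L-1.\qedhere
\]
\end{proof}

Theorem \ref{thm:codes} and Lemma \ref{deltaB} give the lower bound in \eqref{main}. Taking $1<g<g_L$, we also see that for every $L\ge3$ and all $p$ sufficiently close to $1$, some protocol violates \eqref{cx} with $f(t)=(t-2)^+$.

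\section{Summary}
We compared the stationary waiting times of the protocols which see only the priorities and select every task with probability at least $(1-p)/L>0$. Barab\'asi's rule is maximal in convex order among the monotone protocols for every list length, and among all protocols for two tasks. For three or more tasks and $p$ close to $1$, the monotonicity assumption cannot be dropped. In the limit $p\to1$, dropping it reduces the least possible deferral probability by exactly the factor $2\ln2$ for three tasks, and by a factor $(1+o(1))\ln L$ for long lists. Two questions remain open: the exact factor for fixed $L\ge4$, and whether for $L\ge3$ a non-monotone protocol can also have a larger variance than Barab\'asi's rule.

\end{document}
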